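# Projection-Free Multi-level Finite-Sum Optimization with Convex Layers: Near-Optimal Single-Level Rates at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex composition of $K$ finite sums, each with $m$ smooth components, over a compact convex set of diameter $D$ given by a linear minimization oracle. Existing variance-reduced methods need about $m+\sqrt m/\epsilon$ component evaluations, or $m+\sqrt m\,\kappa$ at condition number $\kappa$. Suppose the components are Lipschitz and the layers are convex, for example convex and monotone on top of affine inner levels. We show that $\widetilde{\mathcal O}(m+\sqrt{mLD^2/\epsilon})$ evaluations per level then suffice, and $\widetilde{\mathcal O}(m+\sqrt{mL/\lambda})$ for $\lambda$-strongly convex objectives. The expected number of linear minimizations is $\widetilde{\mathcal O}(LD^2/\epsilon)$. Here $L$ is the chain-rule smoothness constant, and the bounds have no other dependence on the depth. They match the known single-level lower bounds up to logarithms.

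The analysis treats the errors of the inner estimators as martingale arguments of a convex function, instead of as gradient bias. For convex objectives with non-convex layers and $K\le m$, the cost interpolates between $\sqrt{m\kappa}$ and $K^{1/4}m^{3/4}\sqrt\kappa$. We also keep the faster rate when the only non-convex piece is a scalar Lipschitz function of a convex output, as in mean-deviation risk with variance bounded away from zero.

## 1 Introduction

This paper considers the constrained multi-level finite-sum problem

$$
\min_{x\in\mathcal X}F(x)=f_K\circ\cdots\circ f_1(x),\qquad f_i=\frac1m\sum_{j=1}^m f_{ij},\tag{1}
$$

where $f_{ij}:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$, $d_K=1$, the set $\mathcal X$ is compact and convex, and $F$ is convex on $\mathcal X$. Examples include risk-averse portfolio selection and smoothed worst-group loss minimization.

An algorithm has two oracles. The stochastic first-order oracle (SFO) takes $(i,j,u)$ and returns $f_{ij}(u)$ and its Jacobian $\nabla f_{ij}(u)$. The linear minimization oracle (LMO) takes $v$ and returns a minimizer of $\langle v,\cdot\rangle$ over $\mathcal X$. We count SFO calls *per level*, so the total over all levels is at most $K$ times larger. The goal is a point $x\in\mathcal X$ with $\mathbb E F(x)-F_\star\le\epsilon$, where $F_\star=\min_{\mathcal X}F$.

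For $K=1$ and convex components, the optimal SFO complexity is $m+\sqrt{m/\epsilon}$, or $m+\sqrt{m\kappa}$ under strong convexity, up to logarithms (Woodworth and Srebro, 2016; Allen-Zhu, 2017). Jiang et al. (2026) recently gave projection-free methods for (1). Their guarantees leave two gaps:

- The leading terms $\sqrt m/\epsilon$ and $\sqrt m\,\kappa$ are quadratically worse in $1/\epsilon$ and $\kappa$ than the single-level ones.
- Their constants grow exponentially with $K$, even for non-expansive layers.

Generic acceleration does not close the first gap. It turns $\sqrt m\,\kappa$ into $m^{3/4}\sqrt\kappa$, and it does not automatically preserve the LMO complexity.

The obstacle is the error $e$ in the estimates of the inner values. The usual analysis views it as a gradient bias of size $L\|e\|$, which costs $L^2\|e\|^2/\lambda$ in objective value. We view it as a perturbation of the objective. With convex layers, the perturbed objective is jointly convex in $(x,e)$. If $e$ is a martingale, it costs only $L$ times its quadratic variation. This saves a factor of $\kappa$, and the quadratic variation telescopes over the levels.

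The contributions are as follows.

1. For smooth Lipschitz convex layers, we attain the single-level SFO and LMO complexities simultaneously, up to logarithms. All constants are absolute, and the depth enters only through $L$ (Theorem 2 with $\ell=0$).
2. If the layers have negative curvature at most $\ell$, with $K\ell\le mL$, the SFO complexity gains the term $m^{3/4}(K\ell L)^{1/4}/\sqrt\lambda$. The LMO complexity is unchanged up to logarithms (Theorem 2). At fixed depth, this term is necessary for linear-span algorithms.
3. We extend the first result to convex objectives $h+\varphi\circ g$, where $g$ is convex, $\varphi$ is a scalar Lipschitz function, and $h+sg$ has convex layers for all $s$ in the range of slopes of $\varphi$ (Theorem 3). The function $\varphi$ may be concave or non-smooth.

**Table 1.** Complexities for (1). Logarithms and problem constants are omitted, including any dependence on $K$.

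| Method | Levels | Structure | SFO, convex | SFO, strongly convex | LMO |
|---|---|---|---|---|---|
| Zhang and Xiao (2019) | 2 | $F$ convex | | $m+\sqrt m\,\kappa$ | projects |
| Xu and Xu (2021) | $K$ | $F$ convex | $m+\epsilon^{-2.5}$ | $m+\kappa^{2.5}$ | projects |
| Lan and Zhou (2016), exact gradients | $K$ | $F$ convex | $m/\sqrt\epsilon$ | $m\sqrt\kappa$ | $1/\epsilon$ |
| Jiang et al. (2026) | $K$ | $F$ convex | $m+\sqrt m/\epsilon$ | $m+\sqrt m\,\kappa$ | $1/\epsilon$ |
| **Theorem 2**, $\ell=L$ | $K\le m$ | $F$ convex | $m+m^{3/4}/\sqrt\epsilon$ | $m+m^{3/4}\sqrt\kappa$ | $1/\epsilon$ |
| **Theorem 2**, $\ell=0$ | $K$ | convex layers | $m+\sqrt{m/\epsilon}$ | $m+\sqrt{m\kappa}$ | $1/\epsilon$ |

## 2 Related Work

### 2.1 Multi-level Compositional Optimization

Stochastic methods for two and for many levels were developed by Wang et al. (2017) and Yang et al. (2019). Zhang and Lan (2020) showed that convex monotone layers allow the single-level rates in the expectation setting.

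For two-level finite sums, early methods needed about $m+\kappa^3$ evaluations (Lian et al., 2017). Xu and Xu (2021) obtained $m+\kappa^{2.5}$ and left the optimal complexity open. Recursive estimators give $m+\sqrt m\,\kappa$ (Zhang and Xiao, 2019), and they extend to many levels (Zhang and Xiao, 2021).

A two-level problem whose outer function has a tractable conjugate can be written as a saddle-point problem (Balamurugan and Bach, 2016; Devraj and Chen, 2019). This gives accelerated rates in special cases, such as an affine inner level. We know of no earlier $m+\sqrt{m\kappa}$ bound for nonlinear layers of general depth, even with projections. The term $m^{3/4}(\ell L)^{1/4}/\sqrt\lambda$ appears for a single level in Allen-Zhu (2018).

### 2.2 Projection-Free and Accelerated Algorithms

Conditional gradient sliding (Lan and Zhou, 2016) solves the proximal steps of an accelerated method by Frank-Wolfe iterations. Hazan and Luo (2016) added variance reduction. Projection-free multi-level methods are due to Xiao et al. (2022) and Jiang et al. (2026).

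Our algorithm uses several known devices.

- The inner loop is a sliding scheme. It tracks values recursively (Nguyen et al., 2017; Zhang and Xiao, 2021).
- Its gradient estimator is the SVRG estimator (Johnson and Zhang, 2013) for products of Jacobians, which also appears in Jiang et al. (2026).
- Slowly moving query points were exploited by Cutkosky (2019) and Levy (2023).
- The outer loop is an accelerated proximal-point method (Lin et al., 2015) on contracted domains (Doikov and Nesterov, 2020). It removes bias by the randomized telescoping of Blanchet and Glynn (2015), as Asi et al. (2021) and Carmon et al. (2022) do.

The main new ingredient is the analysis of the inner loop in Theorem 1.

## 3 The Proposed Method for Convex and Strongly Convex Functions

We state the assumptions, then give a solver for regularized subproblems, and then accelerate it.

### 3.1 Assumptions

All components are continuously differentiable on the whole space. Vector norms are Euclidean and matrix norms are operator norms. For a scalar function $\phi$, write
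$$\mathcal B_\phi(u',u)=\phi(u')-\phi(u)-\langle\nabla\phi(u),u'-u\rangle .$$

**Assumption 1.** The set $\mathcal X$ is compact and convex with diameter at most $D$. The function $F$ is $\lambda$-strongly convex on $\mathcal X$, where $\lambda=0$ is allowed.

**Assumption 2.** For all $i<K$ and all $u$, we have $\frac1m\sum_j\|\nabla f_{ij}(u)\|^2\le1$.

The constant $1$ is a normalization; see Proposition 1. Next, fix arbitrary points $u^i,\dots,u^{K-1}$ and draw independent uniform indices $j_i,\dots,j_K$. We call
$$
\hat\phi=\langle\hat y,f_{ij_i}(\cdot)\rangle,\qquad \hat y=\nabla f_{i+1,j_{i+1}}(u^i)^\top\cdots\nabla f_{K,j_K}(u^{K-1})^\top,
$$
a *sampled scalarization* of level $i$. For $i=K$ we take $\hat y=1$.

**Assumption 3.** There are constants $0\le\ell_i\le L_i$ such that every sampled scalarization $\hat\phi$ of level $i$, with mean $\phi=\mathbb E\hat\phi$, satisfies for all $u,u'$
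$$
-\tfrac{\ell_i}2\|u'-u\|^2\le\mathcal B_\phi(u',u)\le\tfrac{L_i}2\|u'-u\|^2,
$$
$$
\mathbb E\|\nabla\hat\phi(u')-\nabla\hat\phi(u)\|^2\le4L_i\big(\mathcal B_\phi(u',u)+\ell_i\|u'-u\|^2\big).
$$

We put $L=\sum_iL_i>0$ and $\ell=\sum_i\ell_i$, and take $\lambda\le L$. The algorithm knows $L,\ell,\lambda$ and $D$.

We say that (1) has **convex layers** if there are cones $\mathcal K_i\subseteq\mathbb R^{d_i}$, with $\mathcal K_K=\mathbb R_+$, such that

- $\langle y,f_{ij}\rangle$ is convex for all $i,j$ and all $y\in\mathcal K_i$;
- $\nabla f_{ij}(u)^\top\mathcal K_i\subseteq\mathcal K_{i-1}$ for all $i\ge2$ and all $j,u$.

The standard example has affine components below some level $r$, coordinatewise convex components at level $r$, and coordinatewise convex nondecreasing components above it.

**Proposition 1.** *Given constants $G_i>0$ and $\Lambda_i\ge0$, let $L_i=\Lambda_i\prod_{k<i}G_k^2\prod_{k>i}G_k$. After a rescaling of the intermediate variables, which leaves $F$ unchanged, Assumptions 2 and 3 hold in the following two cases.*

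*(i) The layers are convex, and each $f_{ij}$ is $G_i$-Lipschitz with a $\Lambda_i$-Lipschitz Jacobian. Then $\ell=0$. If all inner levels are affine, $G_K$ is not needed.*

*(ii) For all $i,u,u'$, we have $\mathbb E_j\|\nabla f_{ij}(u)\|^2\le G_i^2$ and $\mathbb E_j\|\nabla f_{ij}(u)-\nabla f_{ij}(u')\|^2\le\Lambda_i^2\|u-u'\|^2$. Then $\ell=L$.*

*More generally, Assumption 3 holds whenever its first display holds for every realization of $\hat\phi$.*

**Remark.** For $G_i=L_f$ and $\Lambda_i=L_J$, the constant $L$ is the smoothness constant $L_F$ of Jiang et al. (2026). Their assumptions, imposed on the whole space, give case (ii) with $G_i=L_f+\sigma_J$, where $\sigma_J^2$ is their Jacobian variance. Their mean-variance model has an affine inner level and convex quadratic outer components, so it belongs to case (i).

### 3.2 Results for Regularized Subproblems

Let $\mathcal Y\subseteq\mathcal X$ be compact and convex, with diameter at most $D_{\mathcal Y}$ and its own LMO. Consider
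$$
\min_{x\in\mathcal Y}\Phi(x)=F(x)+r(x),\qquad r(x)=\tfrac\mu2\|x-c\|^2,\tag{2}
$$
where $\mu>0$ and $c$ is arbitrary. For $u=(u^0,\dots,u^{K-1})$ and an index path $\mathbf j\in[m]^K$, define
$$
\pi(u;\mathbf j)=\nabla f_{1j_1}(u^0)^\top\cdots\nabla f_{Kj_K}(u^{K-1})^\top .
$$
With a small absolute constant $\theta\in(0,1/4]$, set
$$
\kappa_\mu=1+\frac L\mu,\quad \nu=1+\frac{K\ell}\mu,\quad \alpha=\frac1{2\sqrt{\kappa_\mu}},\quad T=\Big\lceil\frac4\alpha\Big\rceil,\quad b=\Big\lceil\frac{\alpha\kappa_\mu\nu}\theta\Big\rceil .
$$
All indices below are drawn uniformly and independently.

> **Algorithm 1: one epoch.** Input: $\tilde x\in\mathcal Y$ and a tolerance $\delta>0$.
>
> Compute $\tilde u^0=\tilde x$, $\tilde u^i=f_i(\tilde u^{i-1})$ and $\nabla F(\tilde x)$ exactly. Set $w_0=z_0=p_0=\tilde x$ and $u_0=\tilde u$. For $t=0,\dots,T-1$:
>
> 1. Draw $b$ paths and set $v_t=\nabla F(\tilde x)+\frac1b\sum_{\mathbf j}[\pi(u_t;\mathbf j)-\pi(\tilde u;\mathbf j)]$.
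> 2. Let $q_t(z)=\langle v_t,z\rangle+r(z)+\frac{\mu(1-\alpha)}{2\alpha}\|z-z_t\|^2$. Run Frank-Wolfe on $q_t$ from $z_t$ until an iterate $z_{t+1}$ satisfies $\max_{z\in\mathcal Y}\langle\nabla q_t(z_{t+1}),z_{t+1}-z\rangle\le\delta$.
> 3. Set $w_{t+1}=(1-\alpha)w_t+\alpha z_{t+1}$ and $u_{t+1}^0=p_{t+1}=(1-\alpha)w_{t+1}+\alpha z_{t+1}$.
> 4. For $i=1,\dots,K-1$, draw $b$ indices and set $u_{t+1}^i=u_t^i+\frac1b\sum_j[f_{ij}(u_{t+1}^{i-1})-f_{ij}(u_t^{i-1})]$.
>
> Return $x^+=(\tilde x+w_T)/2$.

The midpoint in the last line lets the analysis pair the final tracking error with its negative. For convex layers, this removes the error without a factor depending on $K$.

**Theorem 1.** *There is an absolute constant $\theta>0$ with the following property. Under Assumptions 1–3, let $x^\sharp$ solve (2). Then Algorithm 1 satisfies*
$$
\mathbb E\Phi(x^+)-\Phi(x^\sharp)\le\tfrac34\big(\Phi(\tilde x)-\Phi(x^\sharp)\big)+\delta .
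$$
*It uses $\mathcal O(m+\kappa_\mu\nu)$ SFO calls per level and $\mathcal O(\sqrt{\kappa_\mu}+(L+\mu)D_{\mathcal Y}^2/\delta)$ LMO calls.*

**Remark.** For convex layers $\nu=1$. An epoch then costs $\mathcal O(m+L/\mu)$, as for single-level SVRG, although $v_t$ is a biased estimate of $\nabla F(p_t)$.

### 3.3 Results for the Optimal Gap

We choose the regularization so that an epoch costs $\mathcal O(m)$, and then accelerate. Set
$$
\lambda_\epsilon=\lambda+\frac\epsilon{D^2},\qquad\gamma=\max\Big\{4\lambda_\epsilon,\ \frac Lm,\ \sqrt{\frac{K\ell L}m}\Big\},\qquad\tau=\sqrt{\frac{\lambda_\epsilon}\gamma}\le\frac12,
$$
$$
J=\lceil\log_2(1/\tau)\rceil,\qquad\eta=\frac\tau{500J},\qquad\epsilon_k=2LD^2(1-\tau/5)^k .
$$

> **Algorithm 2: stage-wise acceleration.** Input: $\bar x\in\mathcal X$.
>
> Let $x_0=\zeta_0$ be the LMO answer to $\nabla F(\bar x)$. Put $\Psi=F+\frac\epsilon{2D^2}\|\cdot-x_0\|^2$. For $k=0,1,\dots$, while $\epsilon_k>\epsilon/2$:
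>
> 1. Let $\mathcal Y_k=(1-\tau)x_k+\tau\mathcal X$ and $\Phi_k=\Psi+\frac\gamma2\|\cdot-(1-\tau)x_k-\tau\zeta_k\|^2$.
> 2. Let $\mathrm{Run}(j)$ denote the output of $\lceil4\ln(3\cdot2^j/\eta)\rceil$ consecutive epochs for $\Phi_k$ on $\mathcal Y_k$, started at $x_k$, with $\delta=2^{-j}\eta\epsilon_k/4$. Each call uses fresh randomness.
> 3. Set $x_{k+1}=\mathrm{Run}(0)$.
> 4. Select $j\in\{1,\dots,J\}$ with probability $2^{-j}$ and set $\hat x=x_{k+1}+2^j(\mathrm{Run}(j)-\mathrm{Run}(j-1))$. With the remaining probability $2^{-J}$, set $\hat x=x_{k+1}$.
> 5. Set $\hat\zeta=(\hat x-(1-\tau)x_k)/\tau$ and $\zeta_{k+1}=(2\hat\zeta+\tau x_k)/(2+\tau)$.
>
> Return the last iterate $x_S$.

Up to an additive constant, $\Phi_k$ has the form (2) with $\mu=\gamma+\epsilon/D^2$. One LMO call for $\mathcal X$ implements the LMO for $\mathcal Y_k$. The points $\zeta_k$ may be infeasible, but they only serve as centers of quadratics.

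**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $0<\epsilon\le LD^2$, and that $K\ell\le mL$. The last condition is automatic if $\ell=0$ or $K\le m$. Let*
$$
N=m+\sqrt{\frac{mL}{\lambda_\epsilon}}+\frac{m^{3/4}(K\ell L)^{1/4}}{\sqrt{\lambda_\epsilon}} .
$$
*Algorithm 2 returns $x_S\in\mathcal X$ with $\mathbb EF(x_S)-F_\star\le\epsilon$. With absolute implied constants, it uses*

*(i) $\mathcal O\big(N\log\frac{2N}m\,\log\frac{4LD^2}\epsilon\big)$ SFO calls per level;*

*(ii) $\mathcal O\big(\frac{LD^2}\epsilon\log^3\frac{2N}m\big)$ LMO calls in expectation.*

**Remark (convex layers).** In case (i) of Proposition 1, the SFO complexity is $\widetilde{\mathcal O}(m+\sqrt{mLD^2/\epsilon})$, and also $\widetilde{\mathcal O}(m+\sqrt{mL/\lambda})$ when $\lambda>0$. The batch size is $\mathcal O(\sqrt m)$. If $m\ge L/\lambda$, the two bounds of the theorem become $\mathcal O(m\log(4LD^2/\epsilon))$ and $\mathcal O(LD^2/\epsilon)$.

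**Remark (optimality).** Adding identity levels embeds a single-level problem at any depth without changing $L$ or $\ell$. The following known lower bounds therefore apply, in sufficiently high dimension and for sufficiently small $\epsilon$.

(i) For convex $L$-smooth components, every randomized algorithm needs $\Omega(m+\sqrt{mLD^2/\epsilon})$ calls. In the strongly convex case it needs $\Omega(m+\sqrt{mL/\lambda})$ calls once $L/\lambda$ exceeds a constant multiple of $m$ (Woodworth and Srebro, 2016).

(ii) For a convex average with mean-square smoothness constant $\bar L$, linear-span algorithms need $\Omega(m+m^{3/4}\sqrt{\bar LD^2/\epsilon})$ calls. Under strong convexity they need $\Omega(m+m^{3/4}\sqrt{\bar L/\lambda})$ (Zhou and Gu, 2019, Theorems 4.1 and 4.2). With $\bar L=\sqrt{\ell L}$, such problems satisfy Assumption 3. So for these algorithms, the last term of $N$ is necessary apart from the factor $K^{1/4}$.

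(iii) Consider $\frac L2\|x\|^2$ on a simplex. A method that starts at a vertex and outputs a convex combination of it and of LMO answers needs $\Omega(LD^2/\epsilon)$ LMO calls (Jaggi, 2013). This objective is $\lambda$-strongly convex for every $\lambda\le L$. Hence the LMO bound $\widetilde{\mathcal O}(\lambda/\epsilon)$ listed by Jiang et al. (2026) cannot be uniform in $L/\lambda$, and Table 1 records $1/\epsilon$.

## 4 The Proposed Method for One Non-convex Scalar Link

Some convex objectives have a concave outer layer. For the mean-deviation model with returns $r_1,\dots,r_m$ and risk weight $\rho>0$, take
$$
f_{1j}(x)=(x,\langle r_j,x\rangle),\qquad f_{2j}(x,y)=\big(-y,(\langle r_j,x\rangle-y)^2\big).
$$
Then $f_2\circ f_1=(h,g)$, where $-h$ is the mean return and $g$ is its variance. The objective is $h+\rho\sqrt g$.

More generally, let $(h,g)=f_K\circ\cdots\circ f_1$ with $d_K=2$. Let $F=h+\varphi\circ g$ for a known scalar function $\varphi$. We search over the value of $g$ at the optimum, and evaluate each candidate by minimizing $h+sg$ for a few slopes $s$. The resulting one-dimensional function need not be convex. However, convexity of $g$ gives it enough one-sided structure to tolerate inexact evaluations.

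**Theorem 3.** *Suppose the following.*

*(a) $F$ and $g$ are convex on $\mathcal X$, and $\max_{\mathcal X}g-\min_{\mathcal X}g\le R_g$.*

*(b) All difference quotients of $\varphi$ on $g(\mathcal X)$ lie in $[s_0,s_1]$.*

*(c) For each $s\in[s_0,s_1]$, the problem $h+sg$, whose last level is $\langle(1,s),f_K\rangle$, satisfies Assumptions 1–3 with $\ell=0$ and common constants $L,\lambda$.*

*Let $0<\epsilon\le LD^2$, $0<p<1/2$ and $n=\lceil\log_2(2+(s_1-s_0)R_g/\epsilon)\rceil$. Given these constants, one can find $x\in\mathcal X$ with $F(x)-F_\star\le\epsilon$ with probability at least $1-p$. This takes $\mathcal O(n^2\log(n/p))$ runs of Algorithm 2 at accuracy $\epsilon/36$, and the same order of exact evaluations of $(h,g)$.*

**Remark.** The complexities are again $\widetilde{\mathcal O}(m+\sqrt{mL/\lambda_\epsilon})$ and $\widetilde{\mathcal O}(LD^2/\epsilon)$. The mean-deviation model is covered when its standard deviation lies in $[\sigma_0,\sigma_1]$ on $\mathcal X$ with $\sigma_0>0$. In that case $s_0=\rho/(2\sigma_1)$ and $s_1=\rho/(2\sigma_0)$.

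## 5 Conclusion

For smooth Lipschitz convex layers, nesting does not increase the per-level cost of finite-sum minimization, apart from logarithms and the value of $L$. This remains true when projections are replaced by a near-optimal number of linear minimizations. Our method uses mini-batches and known problem constants, and we have not evaluated it numerically.

Three questions remain open here: whether the extra logarithms can be removed, whether the factor $K^{1/4}$ is needed for non-convex layers, and whether Theorem 3 extends to links with several arguments.

## Appendix A. Proof of Proposition 1

We begin with the last claim. Suppose a realization $\hat\phi$ satisfies the first display of Assumption 3. Then $\hat\phi+\frac{\ell_i}2\|\cdot\|^2$ is convex and $2L_i$-smooth. Let $\Delta=u'-u$, and let $d$ be the difference of the gradients of this function at $u'$ and $u$. By Nesterov (2004, Theorem 2.1.5),
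$$\|d\|^2\le4L_i\big(\mathcal B_{\hat\phi}(u',u)+\tfrac{\ell_i}2\|\Delta\|^2\big),\qquad\langle d,\Delta\rangle\ge0 .$$
Thus
$$\|d-\ell_i\Delta\|^2\le\|d\|^2+\ell_i^2\|\Delta\|^2\le4L_i\big(\mathcal B_{\hat\phi}(u',u)+\ell_i\|\Delta\|^2\big).$$
Taking expectations proves the claim.

Now put $\Gamma_i=G_1\cdots G_i$ and $\Gamma_0=1$. Replace $f_{ij}$ by $f_{ij}(\Gamma_{i-1}\,\cdot)/\Gamma_i$ for $i<K$, and replace $f_{Kj}$ by $f_{Kj}(\Gamma_{K-1}\,\cdot)$. This preserves $F$ and gives Assumption 2. The new sampled scalarizations are $\langle\hat y,f_{ij_i}(\Gamma_{i-1}\,\cdot)\rangle$, where $\hat y$ is a product of the original Jacobians.

In case (i), $\hat y\in\mathcal K_i$ by downward induction, and $\|\hat y\|\le\prod_{k>i}G_k$. So every realization is convex and $L_i$-smooth, and the claim above applies. An affine level has $L_i=0$ whatever the size of $\hat y$.

In case (ii), independence gives $\mathbb E\|\nabla\hat\phi(u')-\nabla\hat\phi(u)\|^2\le L_i^2\|\Delta\|^2$. By Jensen's inequality, $\phi$ is $L_i$-smooth. Hence $\mathcal B_\phi(u',u)+L_i\|\Delta\|^2\ge\frac{L_i}2\|\Delta\|^2$, and Assumption 3 holds with $\ell_i=L_i$. ∎

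## Appendix B. Proof of Theorem 1

For $a=(x,e)$ with $e=(e^1,\dots,e^{K-1})$, define the perturbed composition
$$
u^0(a)=x,\qquad u^i(a)=f_i(u^{i-1}(a))+e^i,\qquad H(a)=f_K(u^{K-1}(a)).
$$
Thus $H(x,0)=F(x)$. Write $\|e\|_1=\sum_i\|e^i\|$ and $\|a\|_1=\|x\|+\|e\|_1$. By Assumption 2 the inner levels are $1$-Lipschitz, so $\|u^i(a')-u^i(a)\|\le\|a'-a\|_1$. We abbreviate $\pi(u(a);\mathbf j)$ to $\pi(a;\mathbf j)$.

**Lemma 1.** *For all $a,a'$, we have $\mathbb E_{\mathbf j}\pi(a;\mathbf j)=\nabla_xH(a)$ and*
$$
-\tfrac\ell2\|a'-a\|_1^2\le\mathcal B_H(a',a)\le\tfrac L2\|a'-a\|_1^2,\tag{3}
$$
$$
\mathbb E_{\mathbf j}\|\pi(a';\mathbf j)-\pi(a;\mathbf j)\|^2\le4L\big(\mathcal B_H(a',a)+\ell\|a'-a\|_1^2\big).\tag{4}
$$

*Proof.* Write $u^i=u^i(a)$, $u'^i=u^i(a')$ and $\Delta^i=u'^i-u^i$. Let $y^K=1$ and $y^{i-1}=\nabla f_i(u^{i-1})^\top y^i$. The chain rule gives $\nabla H(a)=(y^0,\dots,y^{K-1})$. The first claim follows from independence of the indices.

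Let $\phi_i=\langle y^i,f_i\rangle$ and $\beta_i=\mathcal B_{\phi_i}(u'^{i-1},u^{i-1})$. Then
$$
\beta_i=\langle y^i,\Delta^i-(e'^i-e^i)\rangle-\langle y^{i-1},\Delta^{i-1}\rangle\quad(i<K),
$$
$$
\beta_K=H(a')-H(a)-\langle y^{K-1},\Delta^{K-1}\rangle .
$$
Summing gives $\sum_i\beta_i=\mathcal B_H(a',a)$. Each $\phi_i$ is the mean of a sampled scalarization, so (3) follows from Assumption 3.

Let $\hat y^i$ and $\hat y'^i$ be the sampled versions of $y^i$ at $a$ and $a'$, along the same path. Then
$$
\hat y'^{i-1}-\hat y^{i-1}=\nabla f_{ij_i}(u'^{i-1})^\top(\hat y'^i-\hat y^i)+\big(\nabla f_{ij_i}(u'^{i-1})-\nabla f_{ij_i}(u^{i-1})\big)^\top\hat y^i .
$$
The first term vanishes for $i=K$. For $i<K$, the index $j_i$ is independent of $\hat y'^i-\hat y^i$. By Assumption 2, the root mean square of the first term is therefore at most that of $\hat y'^i-\hat y^i$. The second term is controlled by Assumption 3. Minkowski's inequality gives
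$$
\big(\mathbb E\|\hat y'^0-\hat y^0\|^2\big)^{1/2}\le\sum_i\sqrt{4L_i}\,\sqrt{\beta_i+\ell_i\|\Delta^{i-1}\|^2},
$$
and Cauchy–Schwarz gives (4). ∎

If $\ell=0$, then $H$ is convex by (3). In general, convexity of $F$ makes $H$ almost convex near $e=0$.

**Lemma 2.** *Let $a=(x,e)$ and $a'=(x',e')$, where $x,x'\in\mathcal X$ and $\|e\|_1,\|e'\|_1\le\varrho$. Then*
$$
\mathcal B_H(a',a)\ge-8\sqrt{\ell L}\,\varrho\,\|x'-x\|-4\ell\varrho^2 .
$$

*Proof.* Put $d=\|x'-x\|$ and $\psi=\mathcal B_H(\cdot,a)$. If $\varrho=0$, the claim is convexity of $F$. If $\ell d^2\le L\varrho^2$, then (3) gives $\psi(a')\ge-\ell d^2-4\ell\varrho^2$, and $\ell d^2\le\sqrt{\ell L}\varrho d$.

Otherwise, let $t=\varrho\sqrt L/(d\sqrt\ell)\in(0,1)$, so that $\ell t^2d^2=L\varrho^2$. The function $\psi(\cdot,0)$ is $F$ minus an affine function, so it is convex on $\mathcal X$. Together with (3), this gives
$$
t\,\psi(x',0)\ge\psi(x+t(x'-x),0)-(1-t)\psi(x,0)\ge-\tfrac\ell2(td+\varrho)^2-\tfrac L2\varrho^2\ge-\tfrac52L\varrho^2 .
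$$
Let $a''=(x',e'/t)$. By (3),
$$t\psi(a'')\ge-\tfrac{t\ell}2(d+2\varrho/t)^2\ge-5L\varrho^2/t .$$
Since $a'=(1-t)(x',0)+ta''$, we also have
$$
(1-t)\psi(x',0)+t\psi(a'')-\psi(a')=(1-t)\mathcal B_H((x',0),a')+t\mathcal B_H(a'',a')\le\frac{L\varrho^2}{2t}.
$$
Combining the three bounds yields $\psi(a')\ge-8L\varrho^2/t=-8\sqrt{\ell L}\varrho d$. ∎

Next, consider the tracking errors $e_t^i=u_t^i-f_i(u_t^{i-1})$ of Algorithm 1. We have $e_0=0$ and $u_t=u(a_t)$, where $a_t=(p_t,e_t)$. Define
$$\omega_t=\sum_{i<K}\mathbb E\|e_{t+1}^i-e_t^i\|^2 .$$

**Lemma 3.** *We have*
$$
\omega_t\le\frac{\mathbb E\|p_{t+1}-p_t\|^2}{b-1},\qquad\mathbb E\|e_t\|_1^2\le K\sum_{s<t}\omega_s .
$$
*Suppose $x$ is determined before Step 4 of iteration $t$, and $Q$ differs from $H$ by a fixed affine function. Then, for either choice of sign,*
$$
\mathbb EQ(x,\pm e_{t+1})\le\mathbb EQ(x,\pm e_t)+\tfrac L2\omega_t .\tag{5}
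$$

*Proof.* Put $\xi^i=e_{t+1}^i-e_t^i$, $\Delta^i=u_{t+1}^i-u_t^i$ and $\bar\Delta^i=f_i(u_{t+1}^{i-1})-f_i(u_t^{i-1})$. Then $\Delta^i=\bar\Delta^i+\xi^i$. Condition on everything drawn before the batch of level $i$. The increment $\xi^i$ has mean zero.

Integrating Assumption 2 along a segment gives $\mathbb E_j\|f_{ij}(u)-f_{ij}(u')\|^2\le\|u-u'\|^2$. Therefore, conditionally,
$$
b\,\mathbb E\|\xi^i\|^2\le\|\Delta^{i-1}\|^2-\|\bar\Delta^i\|^2,\qquad\mathbb E\|\Delta^i\|^2=\|\bar\Delta^i\|^2+\mathbb E\|\xi^i\|^2 .
$$
Taking full expectations, we obtain
$$(b-1)\mathbb E\|\xi^i\|^2\le\mathbb E\|\Delta^{i-1}\|^2-\mathbb E\|\Delta^i\|^2 .$$
This telescopes over $i$ and proves the first bound. The second follows from Cauchy–Schwarz and orthogonality of martingale increments.

For (5), replace $e_t^i$ by $e_{t+1}^i$ one level at a time, in increasing order of $i$. At each replacement, the linear term has conditional mean zero. By (3), the remainder is at most $\frac L2\|\xi^i\|^2$. ∎

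**Completing the proof of Theorem 1.** Below, $\lesssim$ hides an absolute constant that does not depend on $\theta$. Let $a^\sharp=(x^\sharp,0)$, and define
$$
Q(a)=\mathcal B_H(a,a^\sharp),\qquad R(x)=\langle\nabla F(x^\sharp),x-x^\sharp\rangle+r(x)-r(x^\sharp).
$$
Then $\Phi(x)-\Phi(x^\sharp)=Q(x,0)+R(x)$. On $\mathcal Y$, convexity gives $Q(x,0)\ge0$, and optimality of $x^\sharp$ gives $R(x)\ge\frac\mu2\|x-x^\sharp\|^2$. Put $\Delta_0=\Phi(\tilde x)-\Phi(x^\sharp)$ and
$$
P_t=Q(w_t,e_t)+R(w_t)+\tfrac\mu2\|z_t-x^\sharp\|^2,
$$
$$
M=\max_{0\le t\le T}\max\big\{\mathbb EP_t,\ \mu\mathbb E\|w_t-x^\sharp\|^2,\ \mu\mathbb E\|z_t-x^\sharp\|^2\big\}.
$$
All iterates are bounded, so $M$ is finite. Also $\Delta_0\le P_0\le\min\{2\Delta_0,M\}$. By convexity, any two of the points $x^\sharp,\tilde x,w_t,z_t,p_t,x^+$ are at mean-square distance at most $4M/\mu$.

*Step 1: tracking errors.* We have
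$$p_{t+1}-p_t=\alpha(z_{t+1}-z_t)+\alpha(z_{t+1}-w_{t+1}).$$
Since $b\ge2$, Lemma 3 gives $\omega_t\le32\alpha^2M/(\mu b)\le32\alpha\theta M/(\mu\kappa_\mu\nu)$. Using $L\le\mu\kappa_\mu$, $K\ell\le\mu\nu$ and $T\le5/\alpha$, we get
$$
L\omega_t\lesssim\alpha\theta M,\qquad L\sum_{t<T}\omega_t\lesssim\theta M,\qquad\ell\,\mathbb E\|e_t\|_1^2\lesssim\frac{\theta M}{\kappa_\mu}.\tag{6}
$$

Now let $\beta\in\{\alpha,1\}$ and $e,e'\in\{0,e_t,-e_t\}$. Let $x,x'$ be random points of $\mathcal X$ with $\mathbb E\|x-x'\|^2\le4\beta^2M/\mu$. Lemma 2, Cauchy–Schwarz and (6) imply
$$
-\mathbb E\,\mathcal B_H((x',e'),(x,e))\lesssim\beta\sqrt\theta M+\frac{\theta M}{\kappa_\mu}\lesssim\beta\sqrt\theta M.\tag{7}
$$
The last step uses $1/\kappa_\mu=4\alpha^2\le2\beta$.

*Step 2: gradient noise.* Since $R\ge0$ on $\mathcal Y$, we have $\mathbb EQ(w_t,e_t)\le M$. The upper bound in (3) gives
$$Q(p_t,e_t)+Q(2w_t-p_t,e_t)\le2Q(w_t,e_t)+L\|p_t-w_t\|^2 .$$
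The lower bound in (3) gives
$$Q(2w_t-p_t,e_t)\ge-\ell\|2w_t-p_t-x^\sharp\|^2-\ell\|e_t\|_1^2 .$$
As $p_t-w_t=\alpha(z_t-w_t)$ and $L\alpha^2\le\mu/4$, it follows that $\mathbb EQ(a_t)\lesssim\nu M$.

Let $n_t=v_t-\nabla_xH(a_t)$, which has conditional mean zero. Apply (4) to the pairs $(a_t,a^\sharp)$ and $((\tilde x,0),a^\sharp)$. This yields
$$
\mathbb E\|n_t\|^2\le\frac{8L}b\,\mathbb E\Big[Q(a_t)+\ell\|a_t-a^\sharp\|_1^2+Q(\tilde x,0)+\ell\|\tilde x-x^\sharp\|^2\Big]\lesssim\frac{L\nu M}b\le\frac{\mu\theta M}\alpha.\tag{8}
$$

*Step 3: one iteration.* Define the affine function
$$
l_t(x)=Q(a_t)+\langle\nabla_xQ(a_t),x-p_t\rangle=Q(x,e_t)-\mathcal B_H((x,e_t),a_t).
$$
Since $w_{t+1}-p_t=\alpha(z_{t+1}-z_t)$, inequality (3) gives
$$
Q(w_{t+1},e_t)\le(1-\alpha)l_t(w_t)+\alpha l_t(x^\sharp)+\alpha\langle\nabla_xQ(a_t),z_{t+1}-x^\sharp\rangle+\tfrac\mu8\|z_{t+1}-z_t\|^2 .
$$
By convexity, $R(w_{t+1})\le(1-\alpha)R(w_t)+\alpha R(z_{t+1})$. The definitions of $Q$ and $R$ give
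$$
\langle\nabla_xQ(a_t),z_{t+1}-x^\sharp\rangle+R(z_{t+1})=\langle v_t-n_t,z_{t+1}-x^\sharp\rangle+r(z_{t+1})-r(x^\sharp).
$$
The quadratic $q_t$ has Hessian $(\mu/\alpha)I$. So the Frank-Wolfe stopping rule implies
$$
\begin{aligned}
&\alpha\big[\langle v_t,z_{t+1}-x^\sharp\rangle+r(z_{t+1})-r(x^\sharp)\big]\\
&\qquad\le\alpha\delta-\tfrac\mu2\|z_{t+1}-x^\sharp\|^2+\tfrac{\mu(1-\alpha)}2\big(\|z_t-x^\sharp\|^2-\|z_{t+1}-z_t\|^2\big).
\end{aligned}
$$
Young's inequality gives
$$-\alpha\langle n_t,z_{t+1}-z_t\rangle\le\tfrac{2\alpha^2}\mu\|n_t\|^2+\tfrac\mu8\|z_{t+1}-z_t\|^2 .$$
Add these relations. The total coefficient of $\|z_{t+1}-z_t\|^2$ is non-positive because $\alpha\le1/2$. Take expectations, use $\mathbb E\langle n_t,z_t-x^\sharp\rangle=0$, and apply (5) at $x=w_{t+1}$. We obtain
$$
\begin{aligned}
\mathbb EP_{t+1}\le{}&(1-\alpha)\mathbb EP_t+\alpha\delta+\alpha\mathbb EQ(x^\sharp,e_t)+\tfrac{2\alpha^2}\mu\mathbb E\|n_t\|^2+\tfrac L2\omega_t\\
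&-(1-\alpha)\mathbb E\,\mathcal B_H((w_t,e_t),a_t)-\alpha\mathbb E\,\mathcal B_H((x^\sharp,e_t),a_t).
\end{aligned}
$$
Iterating (5) at the fixed point $x^\sharp$ gives $\mathbb EQ(x^\sharp,e_t)\lesssim\theta M$. Bound the last two terms by (7), with $\beta=\alpha$ and $\beta=1$ respectively. Bound the other error terms by (6) and (8). For an absolute constant $C_1$, the result is
$$\mathbb EP_{t+1}\le(1-\alpha)\mathbb EP_t+\alpha(\delta+C_1\sqrt\theta M).$$
Consequently,
$$
\mathbb EP_t\le2(1-\alpha)^t\Delta_0+\delta+C_1\sqrt\theta M.\tag{9}
$$

*Step 4: bounding $M$.* By (7), $-\mathbb EQ(w_t,e_t)\lesssim\sqrt\theta M$. Moreover,
$$\tfrac\mu2\big(\|w_t-x^\sharp\|^2+\|z_t-x^\sharp\|^2\big)\le P_t-Q(w_t,e_t).$$
So (9) gives $M\le4\Delta_0+2\delta+C_2\sqrt\theta M$ for an absolute constant $C_2$. If $C_2\sqrt\theta\le1/2$, then $M\le8\Delta_0+4\delta$.

*Step 5: removing the perturbation.* The point $(x^+,0)$ is the midpoint of $(w_T,e_T)$ and $(\tilde x,-e_T)$. Expand $Q$ at this midpoint. The linear terms cancel, and (7) bounds the two remainders. Hence
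$$
\mathbb EQ(x^+,0)-\tfrac12\mathbb EQ(w_T,e_T)-\tfrac12\mathbb EQ(\tilde x,-e_T)\lesssim\sqrt\theta M .
$$
Since $\tilde x$ is fixed, (5) with the negative sign gives $\mathbb EQ(\tilde x,-e_T)-Q(\tilde x,0)\lesssim\theta M$. Combine these bounds with convexity of $R$ and with (9). For an absolute constant $C_3$,
$$
\mathbb E\Phi(x^+)-\Phi(x^\sharp)\le\big(\tfrac12+\exp(-4)\big)\Delta_0+\tfrac\delta2+C_3\sqrt\theta\,(8\Delta_0+4\delta).
$$
For a sufficiently small absolute $\theta$, this is at most $\frac34\Delta_0+\delta$.

*Oracle calls.* Each level receives $\mathcal O(m+bT)=\mathcal O(m+\kappa_\mu\nu)$ SFO calls. On a convex $L'$-smooth function, Frank-Wolfe reaches duality gap $\delta$ within $\mathcal O(1+L'D_{\mathcal Y}^2/\delta)$ LMO calls (Jaggi, 2013, Theorem 2). We run it $T$ times with $L'=\mu/\alpha$. Since $\mu/\alpha^2=4(L+\mu)$, the LMO bound follows. ∎

## Appendix C. Proof of Theorem 2

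The function $\Psi$ is $\lambda_\epsilon$-strongly convex on $\mathcal X$. Let $x^*$ be its minimizer there, and let $\Psi_*=\Psi(x^*)\le F_\star+\epsilon/2$. Put $\chi=1+\tau/2$ and
$$
V_k=\Psi(x_k)-\Psi_*+\tfrac{\lambda_\epsilon\chi}2\|\zeta_k-x^*\|^2 .
$$
Smoothness, convexity and the choice of $x_0$ give $F(x_0)-F_\star\le LD^2/2$. By strong convexity, $V_0\le(1+\chi)LD^2/2\le\epsilon_0$. We prove by induction that $\mathbb EV_k\le\epsilon_k$. Condition on the past at stage $k$.

*The exact step.* Let $x^\sharp=(1-\tau)x_k+\tau\zeta^\sharp$ minimize $\Phi_k$ on $\mathcal Y_k$. Compare it with $(1-\tau)x_k+\tau x^*\in\mathcal Y_k$. We use $\gamma$-strong convexity of $\Phi_k$, strong convexity of $\Psi$, and the relations $\gamma\tau^2=\lambda_\epsilon$ and $\tau(1-\tau)\ge\tau/2$. These give
$$
\begin{aligned}
&\Phi_k(x^\sharp)-\Psi_*+\tfrac{\lambda_\epsilon}2\big(\|\zeta^\sharp-x^*\|^2+\tfrac\tau2\|x_k-x^*\|^2\big)\\
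&\qquad\le(1-\tau)(\Psi(x_k)-\Psi_*)+\tfrac{\lambda_\epsilon}2\|\zeta_k-x^*\|^2\le V_k/\chi .
\end{aligned}
$$
Let $\zeta^\circ=(\zeta^\sharp+\frac\tau2x_k)/\chi$. Convexity of the squared norm yields
$$
\Phi_k(x^\sharp)-\Psi_*+\tfrac{\lambda_\epsilon\chi}2\|\zeta^\circ-x^*\|^2\le(1-2\tau/5)V_k .\tag{10}
$$
Since $\Phi_k\ge\Psi$, we also have $\lambda_\epsilon\|\zeta^\circ-x^*\|^2\le2V_k$.

*The inexact step.* The starting point $x_k$ lies in $\mathcal Y_k$, and
$$\Phi_k(x_k)-\Phi_k(x^\sharp)\le\Psi(x_k)-\Psi_*+\tfrac{\lambda_\epsilon}2\|x_k-\zeta_k\|^2\le3V_k .$$
By Theorem 1, the expected gap after $n$ epochs is at most $3(3/4)^nV_k+4\delta$. With $A=\eta(V_k+\epsilon_k)$, we therefore have
$$
\mathbb E\Phi_k(\mathrm{Run}(j))-\Phi_k(x^\sharp)\le2^{-j}A,\qquad\gamma\mathbb E\|\mathrm{Run}(j)-x^\sharp\|^2\le2^{1-j}A .
$$
The expectation of $\hat x$ telescopes to $\mathbb E\,\mathrm{Run}(J)$. Since $\hat x-x^\sharp=\tau(\hat\zeta-\zeta^\sharp)$,
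$$
\lambda_\epsilon\|\mathbb E\hat\zeta-\zeta^\sharp\|^2\le2\tau A,\qquad
\lambda_\epsilon\mathbb E\|\hat\zeta-\zeta^\sharp\|^2\le4A+2\sum_{j=1}^J2^j\cdot12\cdot2^{-j}A\le28JA .
$$
Now $\zeta_{k+1}=\zeta^\circ+(\hat\zeta-\zeta^\sharp)/\chi$ and $\mathbb E\Psi(x_{k+1})\le\Phi_k(x^\sharp)+A$. Expanding the square in $V_{k+1}$ and using (10), we get
$$
\begin{aligned}
\mathbb EV_{k+1}&\le(1-2\tau/5)V_k+A+2\sqrt{\tau AV_k}+14JA\\
&\le(1-3\tau/10)V_k+25JA\\
&=(1-\tau/4)V_k+\tau\epsilon_k/20 .
\end{aligned}
$$
The second line uses $2\sqrt{\tau AV_k}\le\tau V_k/10+10A$. Taking full expectations completes the induction. At termination $\epsilon_S\le\epsilon/2$, so $\mathbb EF(x_S)-F_\star\le\epsilon$.

*SFO calls.* There are $S=\mathcal O(\tau^{-1}\log(4LD^2/\epsilon))$ stages. Each has at most three runs of $\mathcal O(J)$ epochs. Since $\mu\ge\gamma$ and $K\ell\le mL$,
$$
\kappa_\mu\nu=1+\frac L\mu+\frac{K\ell}\mu+\frac{K\ell L}{\mu^2}\le4m .
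$$
So each level receives $\mathcal O(mJS)$ calls. Finally, $m/\tau=\Theta(N)$ and $J=\Theta(\log(2N/m))$, which proves (i).

*LMO calls.* We have $\mu=\mathcal O(L)$, and $\mathcal Y_k$ has diameter at most $\tau D$. By Theorem 1, $\mathrm{Run}(j)$ makes
$$\mathcal O\big(J\sqrt{L/\gamma}+2^jJ^2\tau LD^2/\epsilon_k\big)$$
calls. Averaging over $j$, stage $k$ makes $\mathcal O(J\sqrt{L/\gamma}+J^3\tau LD^2/\epsilon_k)$ calls in expectation. The geometric sum $\sum_{k<S}\tau/\epsilon_k$ is $\mathcal O(1/\epsilon)$. Since $\lambda_\epsilon\ge\epsilon/D^2$,
$$S\sqrt{L/\gamma}=\mathcal O\big(\sqrt{L/\lambda_\epsilon}\,\log(4LD^2/\epsilon)\big)=\mathcal O(LD^2/\epsilon).$$
This proves (ii). ∎

## Appendix D. Proof of Theorem 3

Put $\delta=\epsilon/18$. A run of Algorithm 2 at accuracy $\delta/2$ returns a $\delta$-minimizer of $h+sg$ with probability at least $1/2$, by Markov's inequality. We will need $\mathcal O(n^2)$ such minimizers. For each, keep the best of $\mathcal O(\log(n/p))$ independent runs, compared by exact evaluation. All of them succeed with probability at least $1-p$, and we work on this event.

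The procedure below produces a list of candidates and returns the one with the smallest $F$. Let $x^*$ minimize $F$, and put $v^*=g(x^*)$.

*Endpoints.* Compute $\delta$-minimizers $x^{(0)}$ of $h+s_0g$ and $x^{(1)}$ of $h+s_1g$, and list both. On $g(\mathcal X)$, the function $\varphi(v)-s_0v$ is nondecreasing and $\varphi(v)-s_1v$ is nonincreasing. Write $F=(h+sg)+(\varphi\circ g-sg)$. If $v^*\ge g(x^{(0)})$, this gives $F(x^{(0)})\le F_\star+\delta$. If $v^*\le g(x^{(1)})$, it gives $F(x^{(1)})\le F_\star+\delta$.

We may therefore assume that $v^*$ lies in $I=[g(x^{(1)}),g(x^{(0)})]$. If $I$ is empty, the procedure stops. For $v\in I$, define
$$W(v)=\min\{F(x):x\in\mathcal X,\ g(x)=v\}.$$

*Evaluating $W$.* Given $v\in I$, bisect $[s_0,s_1]$. Maintain slopes $s_-\le s_+$ and corresponding $\delta$-minimizers $x_-,x_+$ with $g(x_-)\ge v\ge g(x_+)$. After $\mathcal O(n)$ steps, $(s_+-s_-)R_g\le\delta$. Both points are then $2\delta$-minimizers of $h+s_-g$. By convexity, so is every point of the segment joining them. Let
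$$U=\min_{\mathcal X}(h+s_-g)-s_-v+\varphi(v).$$
The segment contains a point with $g=v$, so $U\le W(v)\le U+2\delta$.

Choose $t\in[0,1]$ with $tg(x_-)+(1-t)g(x_+)=v$, and set
$$
x_v=tx_-+(1-t)x_+,\qquad\widehat W(v)=th(x_-)+(1-t)h(x_+)+\varphi(v).
$$
Add $x_v$ to the list. We have $U\le\widehat W(v)\le U+2\delta$. Convexity of $g$ gives $g(x_v)\le v$. Convexity of $h+s_0g$ and monotonicity of $\varphi(v)-s_0v$ then give $F(x_v)\le\widehat W(v)$. Testing the minimum in $U$ at $x^*$ gives $U\le F_\star+(s_1-s_0)|v-v^*|$. In summary,
$$
|\widehat W(v)-W(v)|\le2\delta,\qquad F(x_v)\le\widehat W(v)\le F_\star+2\delta+(s_1-s_0)|v-v^*|.\tag{11}
$$

*Shape of $W$.* Let $v'$ lie between $v$ and $v^*$, and let $x$ attain $W(v)$. By continuity, some point $(1-t)x+tx^*$ with $t\in[0,1]$ has $g=v'$. Convexity of $F$ gives
$$
W(v')-F_\star\le(1-t)(W(v)-F_\star).\tag{12}
$$
In particular $W(v')\le W(v)$. If $v<v'\le v^*$, convexity of $g$ also forces $t\ge(v'-v)/(v^*-v)$.

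*Search.* Start from $I$, and let $v<v'$ be the trisection points of the current interval. Suppose this interval contains $v^*$.

- If $\widehat W(v)>\widehat W(v')+4\delta$, discard the left third. Here $W(v)>W(v')$, so $v$ cannot lie between $v'$ and $v^*$. Thus $v^*$ is retained.
- Otherwise, discard the right third. Here $W(v)\le W(v')+8\delta$. If this discards $v^*$, then (12) holds with $t\ge1/2$. It follows that $W(v)-F_\star\le16\delta$, and (11) gives $F(x_v)\le F_\star+18\delta$.

So either an $\epsilon$-optimal candidate has been listed, or $v^*$ is never discarded. In the second case, after $\mathcal O(n)$ rounds, the length of the interval times $s_1-s_0$ is at most $\delta$. By (11), one more evaluation gives $F(x_v)\le F_\star+3\delta$. The search makes $\mathcal O(n)$ evaluations of $W$, and each uses $\mathcal O(n)$ minimizers. ∎
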